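# How Much Can Historical Information Save? Tight Bounds for Recovering from Poisoning Attacks in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** After malicious clients are removed from a federated learning system, the server has to recover the model of the remaining clients. FedRecover and related methods reduce the clients' cost by reusing updates stored during training. Their guarantees, however, do not say how much any use of such a history can save.

We answer this question for smooth, strongly convex losses with condition number $\kappa$, when up to a fraction $\rho$ of the clients is malicious. With $T$ rounds of history and $r$ rounds of recovery, the optimal worst-case error is $\Theta\big((1-1/\sqrt\kappa)^r/\sqrt{\log T}\big)$. Thus the history is worth $\Theta(\log\log T)$ rounds. For quadratic losses it is worth $\Theta(\log T)$ rounds, with a sharp threshold at $\rho^*=4\kappa/(\kappa+1)^2$. Below the threshold, the history reduces the error by a factor $\Theta(\sqrt T)$. Above it, this rate is impossible, and for $\rho\le 1/2$ the saving is of order $(\log T)/\sqrt\rho$. Our algorithms are deterministic, and their bounds depend on neither the dimension nor the number of clients. Our lower bounds hold for randomized servers with unlimited storage and computation.

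## I. Introduction

In federated learning (FL), a server repeatedly broadcasts a model and collects the clients' updates. Malicious clients can poison the model, and they are often detected only after they have done so. Retraining without them repairs the damage, but makes every remaining client work again.

Cao, Jia, Zhang, and Gong [1] proposed FedRecover to avoid most of this work. The server stores all models and updates from training. During recovery it estimates new updates from the stored ones, and only occasionally asks for exact ones. In their experiments this saves close to 90% of the clients' cost. Their theorem bounds the recovery error in terms of an assumed bound on the estimation error. It therefore leaves a basic question open: *how many rounds of recovery are $T$ rounds of history worth?*

The difficulty is that the history is collected before the server knows whom it will remove. It must serve exponentially many possible sets of remaining clients, and the attacker supplies part of it.

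**Our work:** We allow the server to choose its broadcasts during training and to use the replies in any way. We then determine the best worst-case trade-off between history, recovery rounds, and error. Our upper bounds come from a method that we call *ProbeRecover*. For general losses it prepares a finite set of starting points. For quadratic losses it prepares a subspace, which turns out to be exponentially more efficient.

Our contributions are the following:

- Under the convexity assumption of [1], we determine the number of rounds that history saves, up to an additive constant. It is about $\frac{\sqrt\kappa}{2}\ln\ln T$.
- For quadratic losses and $\rho<4\kappa/(\kappa+1)^2$, we determine it to the same precision. It is about $\frac{\sqrt\kappa}{4}\ln T$.
- We prove that this threshold is sharp. Above it, for $\rho\le1/2$, we determine the coefficient of $\ln T$ up to an absolute constant factor.

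## II. Background and Related Work

### A. Recovery and Machine Unlearning

DeltaGrad [2], FedEraser [3], FedRecover [1], and Crab [4] correct a stored training trajectory. Neel et al. [5] restart gradient descent from the trained model. These works study particular methods. Van Waerebeke et al. [6] give minimax bounds for stochastic unlearning algorithms that start from the trained model. The length of a stored history is not a resource in their setting.

### B. Precomputation for Data Deletion

The higher-order infinitesimal jackknife [7] expands the model in the data weights. Storing its terms of order $k$ takes about $n^k$ vectors for $n$ data points. The closest work to our upper bounds is that of Gunn [8], who sketches this expansion. He predicts a given measurement after a given deletion with error $\varepsilon$, at a precomputation overhead of $\tilde O(\varepsilon^{-2})$. He assumes that the Taylor coefficients decay in Frobenius norm, and he differentiates through the training algorithm.

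Our quadratic method also rests on decay in Frobenius norm. We derive that decay from $\kappa$ and $\rho$, use only gradients, and cover all removed sets simultaneously. We also show that the resulting rate is optimal and find where it stops being attainable.

### C. Optimization and Model Reduction

Without history, the optimal error after $r$ gradients is of order $q^r$ for quadratics [9] and $\theta^r$ in general [10], [11], where

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta=1-\frac1{\sqrt\kappa}.$$

Our lower bounds use the tridiagonal chain of [9], a localized version of the hard function of Drori and Taylor [10], and random rotations as in [12].

Preparing one subspace for many linear systems is the idea of reduced basis methods [13]. Truncating an iteration to low rank is also standard [14]. Dimension-free rates in [13] rely on the parameters having decaying importance, whereas all our clients may be equally important.

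## III. Problem Definition

### A. Threat Model

There are $n$ clients with losses $\mathcal L_i:\mathbb R^d\to\mathbb R$. In a *round*, the server broadcasts one point $w$, and each benign client returns $\nabla\mathcal L_i(w)$. We call $R\subseteq[n]$ *admissible* if $|R|\ge(1-\rho)n$, where $0<\rho<1$.

**Attacker's capabilities:** The benign clients form an admissible set $R$. During $T$ training rounds, the other clients reply arbitrarily, with full knowledge of the system. They are then detected and removed, so the server learns $R$.

### B. Design Goals

After $r$ further rounds, the server outputs $\hat w$. The target is the minimizer $w_R$ of $\mathcal L_R=|R|^{-1}\sum_{i\in R}\mathcal L_i$, which is the limit of train-from-scratch with equally weighted FedAvg. Fix $\kappa>1$.

**Assumption 1.** Each $\mathcal L_i$ is 1-strongly convex and $\kappa$-smooth, and $\|\nabla\mathcal L_i(0)\|\le1$.

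This is Assumption 1 of [1] with a normalization of scale.

**Assumption 2.** In addition, each loss is quadratic. That is, $\mathcal L_i(w)=\frac12w^\top H_iw-b_i^\top w$ with $I\preceq H_i\preceq\kappa I$ and $\|b_i\|\le1$.

We write $H_R$ and $b_R$ for averages over $R$, and similarly for other client matrices. The optimal error is

$$\mathcal E(T,r)=\sup_{n,d}\ \inf_{\text{server}}\ \sup_{\text{losses},\,R,\,\text{attack}}\big(\mathbb E\|\hat w-w_R\|^2\big)^{1/2}.$$

We denote it by $\mathcal E_{\rm cvx}$ under Assumption 1 and by $\mathcal E_{\rm quad}$ under Assumption 2.

### C. Server Requirements

The server knows $\kappa$ and $\rho$ and computes with exact real numbers. It may be adaptive and randomized, and we do not restrict its storage or computation.

## IV. ProbeRecover

### A. Overview

ProbeRecover uses the training rounds to prepare a good starting point for every admissible $R$. Once $R$ is known, it runs an optimal first-order method from that point.

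**Notations:** Positive constants $c,C$ and those in $\asymp$ depend only on $\kappa$, $\rho$, and any fixed auxiliary parameters. They never depend on $n,d,T,r$. We put

$$\gamma=\ln\frac1q,\qquad \xi=\cosh\gamma=\frac{\kappa+1}{\kappa-1},\qquad \sigma=\sqrt{\frac{\rho}{1-\rho}},\qquad\rho^*=\frac{4\kappa}{(\kappa+1)^2}.$$

Then $\rho<\rho^*$ exactly when $\sigma<\sinh\gamma$.

For a matrix $Y$, let $\mathcal B(Y)=\{Yx:\|x\|\le1\}$. For any vectors $g_1,\dots,g_n$ and every admissible $R$,

$$\frac1{|R|}\sum_{i\in R}g_i\in\mathcal B(Y),\qquad\text{where } Y=\frac{[g_1,\dots,g_n]}{\sqrt{(1-\rho)n}}.\tag{1}$$

If the $g_i$ are bounded, then $\|Y\|_F$ is bounded independently of $n$. Both versions of ProbeRecover exploit this fact.

### B. Probing General Losses

Let $\vartheta=1-1/(2\kappa)$. The server grows a tree, level by level, from the root $0$. It processes a node $w$ of depth $k$ in three steps.

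- Step I: It broadcasts $w$ and replaces every reply of norm above $1+2\kappa$ by zero.
- Step II: It forms $Y$ from the replies as in (1), and takes a smallest $(\vartheta^k/2)$-net of $\mathcal B(Y)$.
- Step III: For each net point $g$, it adds the child $w-g/\kappa$, provided this child has norm at most 2.

### C. Probing Quadratic Losses

Write $H_i=\frac{\kappa-1}{2}(\xi I-A_i)$, so that $\|A_i\|\le1$, and let $\bar A=\frac1n\sum_iA_i$. A first broadcast of $0$ reveals the $b_i$. After that, broadcasting $v$ reveals every $A_iv$.

**Handling malicious replies:** After each round, the server checks whether each client's replies so far fit some loss satisfying Assumption 2. This is a semidefinite feasibility problem. At a client's first failure, the server fixes such a loss that fits the earlier replies. It uses that loss in place of the failed reply and all later ones.

**Probing a shifted system:** The routine Probe$(z,k)$ prepares for all the systems $(zI-A_R)v=b_R$ at once. Here $k\ge1$ is an integer, and $z=\cosh(\beta+\mathrm i\varphi)$ with $\sinh\beta>\sigma$ and $\varphi$ real. Choose $\delta>0$ and an integer $J$ such that

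$$\chi:=\delta+(1+\delta)\frac{\sigma}{\sinh\beta}<1,\qquad \sinh(J\beta)\ge\frac1\delta.$$

Let $P_J$ be the Chebyshev polynomial of degree $J$. Define the polynomial $p(a)=\big(1-P_J(a)/P_J(z)\big)/(z-a)$ and the matrices

$$Q=p(\bar A),\qquad E_0=I-(zI-\bar A)Q,\qquad E_i=\frac{\sigma}{\sqrt n}(A_i-\bar A)Q.$$

Form $Y_0$ from $b_1,\dots,b_n$ as in (1). For $j=0,1,\dots$, while $k_j=\lfloor k\chi^j\rfloor\ge1$, do the following.

- Step I: Let the columns of $Z_j$ be the top $k_j$ left singular vectors of $Y_j$ (all of them if there are fewer), scaled by their singular values.
- Step II: For each column $y$, broadcast the real and imaginary parts of $y,\bar Ay,\dots,\bar A^{J-1}y$. The replies determine $E_0y,\dots,E_ny$.
- Step III: Set

$$Y_{j+1}=\Big[\sqrt{\tfrac{\chi}{\delta}}\,E_0Z_j,\ \sqrt{\tfrac{\chi}{\chi-\delta}}\,E_1Z_j,\ \dots,\ \sqrt{\tfrac{\chi}{\chi-\delta}}\,E_nZ_j\Big].$$

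### D. Complete Algorithm

**General losses:** The server completes as many levels of the tree as $T$ rounds allow. Given $R$, it descends from the root, each time following the net point nearest to the stored $\nabla\mathcal L_R(w)$. From the last node it runs $r$ rounds of the Information-Theoretic Exact Method [11].

**Quadratic losses:** If $\rho<\rho^*$, the server runs Probe$(\xi,k)$ with the largest affordable $k$. Otherwise it fixes $\beta$ with $\sinh\beta>\sigma$. It then runs Probe$(z_j,\lceil e^{2K\beta}\rceil)$ at the points

$$z_j=\cosh\big(\beta+\mathrm i\pi(2j-1)/K\big),\qquad j=1,\dots,K,$$

with the largest affordable $K$.

Given $R$, the server minimizes $\|H_Rw-b_R\|$ over the span $V$ of its broadcasts. This needs only the stored replies of benign clients. From the minimizer it runs $r$ rounds of Chebyshev iteration.

### E. Theoretical Analysis

ProbeRecover attains every upper bound below. Every lower bound holds even if the malicious clients follow the protocol.

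**Theorem 1.** *For all $T\ge2$ and $r\ge0$,*

$$\mathcal E_{\rm cvx}(T,r)\asymp\frac{\theta^r}{\sqrt{\ln T}}.$$

*Proof.* For the upper bound we count the nodes of the tree. For the lower bound we hide a hard function in one of $2T$ disjoint balls. See Appendix A. ∎

**Theorem 2.** *The following hold for all $T\ge1$ and $r\ge0$.*

*(a) If $\rho<\rho^*$, then $\mathcal E_{\rm quad}(T,r)\asymp q^r/\sqrt T$. The lower bound holds for every $\rho$.*

*(b) If $\rho>\rho^*$, then $\mathcal E_{\rm quad}(T,r)\ge c\,q^rT^{-\alpha}$ for some $\alpha=\alpha(\kappa,\rho)<1/2$.*

*(c) If $\rho^*\le\rho\le1/2$, then for every fixed $\alpha<\gamma/(2\operatorname{artanh}\sqrt\rho)$,*

$$c\,q^r\,T^{-12/\sqrt{\rho(\kappa-1)}}\le\mathcal E_{\rm quad}(T,r)\le C\,q^r\,T^{-\alpha}.$$

*Proof.* For the upper bounds we show that Probe contracts the Frobenius norm (Appendix B). For the lower bounds we construct clients whose possible targets lie far from every $T$-dimensional subspace (Appendix C). ∎

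Let $r(T,\varepsilon)$ be the least $r$ with $\mathcal E(T,r)\le\varepsilon$. The history *saves* $S=r(0,\varepsilon)-r(T,\varepsilon)$ rounds.

**Corollary 1.** *Suppose that $T\ge2$ and $r(T,\varepsilon)\ge1$. Up to an additive constant depending only on $\kappa$ and $\rho$, the saving is as follows.*

| Losses | Malicious fraction | Rounds saved |
|---|---|---|
| Assumption 1 | any $\rho$ | $\dfrac{\ln\ln T}{2\ln(1/\theta)}$ |
| Assumption 2 | $\rho<\rho^*$ | $\dfrac{\ln T}{2\ln(1/q)}$ |
| Assumption 2 | $\rho^*\le\rho\le\frac12$ | between $\dfrac{0.4\ln T}{\sqrt\rho}$ and $\dfrac{7\ln T}{\sqrt\rho}$ |

*Proof.* We have $\mathcal E_{\rm cvx}(0,r)\asymp\theta^r$ and $\mathcal E_{\rm quad}(0,r)\asymp q^r$. The upper bounds follow by starting from $0$, and the lower bounds by monotonicity in $T$. Now take logarithms in the theorems. In the last row, $\rho^*\le1/2$ forces $\kappa>5$. We also use $\gamma\ge2/\sqrt\kappa$, and $\operatorname{artanh}x<1.25x$ for $0<x\le1/\sqrt2$. ∎

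**Trade-off between history and recovery cost:** The saving does not grow with the required accuracy, while the cost of retraining grows like $\ln(1/\varepsilon)$. Saving a fixed percentage therefore needs $T=\varepsilon^{-\Omega(1)}$ for quadratic losses and $T=\exp(\varepsilon^{-\Omega(1)})$ in general.

At the default $\rho=20\%$ of [1], the threshold lies at $\kappa=9+4\sqrt5\approx17.9$. For larger $\kappa$, the cost of retraining keeps growing like $\sqrt\kappa$, but the coefficient of $\ln T$ in the saving stays bounded.

## V. Discussion and Limitations

### A. History from Ordinary Training

FedRecover stores the history that ordinary training happens to produce. All our lower bounds apply to such histories. In the worst case they are weaker than designed ones, and save only a bounded number of rounds.

**Proposition 1.** *Suppose that the training broadcasts are the iterates of FedAvg, Median, or Trimmed-mean, started at $0$ with any learning rates. Under Assumption 2, every recovery method has worst-case error at least $c\,q^r$, however large $T$ is.*

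The proof is at the end of Appendix C. Our results do not contradict the experiments of [1], which measure savings on particular datasets against unaccelerated retraining.

### B. Scope of the Bounds

The hard instances have large dimension. When $d<T$, a server can learn quadratic losses completely. Few clients are needed, however: $O(\log T)$ suffice for Theorems 1, 2(b), and 2(c) when $\rho(\kappa-1)\ge4$. In the remaining cases $O(T^{1/t})$ suffice, for any fixed $t$.

We assume exact gradients and perfect detection. We count a round in full even if only some clients are contacted. The lower bounds do not cover several local steps per round, or different broadcasts to different clients. We have not optimized the additive constants in Corollary 1, and they may dominate for moderate $T$.

## VI. Conclusion and Future Work

In the worst case, $T$ rounds of history replace $\Theta(\log\log T)$ rounds of recovery for smooth, strongly convex losses, and $\Theta(\log T)$ rounds for quadratic losses. The quadratic rate changes at the malicious fraction $4\kappa/(\kappa+1)^2$. We have not determined the exact exponent above this threshold. Another open question is where losses with Lipschitz Hessians fall between the two rates.

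## Appendix A: Proof of Theorem 1

Auxiliary symbols are local to each appendix.

### Upper bound

We use two known results.

- By Sudakov's inequality [15], $\mathcal B(Y)$ has an $\eta$-net of size at most $\exp(C\|Y\|_F^2/\eta^2)$.
- With $r$ gradients of a 1-strongly convex, $\kappa$-smooth function, the method of [11] multiplies the distance to the minimizer by at most $\sqrt\kappa\,\theta^r$.

After Step I we have $\|Y\|_F\le(1+2\kappa)/\sqrt{1-\rho}$, whatever the attacker sends. A node of depth $k$ thus has at most $\exp(C\vartheta^{-2k})$ children. Summing the geometric series, the tree up to depth $k$ has at most $\exp(C\vartheta^{-2k})$ nodes. So the server reaches a depth $k$ with $\vartheta^k\le C/\sqrt{\ln T}$.

Every node has norm at most 2, so no benign reply is altered. We claim that the node selected at depth $k$ is within $\vartheta^k$ of $w_R$. This holds at the root because $\|w_R\|\le1$. An exact gradient step of size $1/\kappa$ contracts the distance by $1-1/\kappa$. Hence the next point is within

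$$(1-1/\kappa)\vartheta^k+\vartheta^k/(2\kappa)=\vartheta^{k+1}$$

of $w_R$. Its norm is at most 2, so it is a node of the tree. The claim and the upper bound follow.

### A localized hard function

Let $K=r+1$, and let $e_1,\dots,e_K$ be orthonormal. Write $y_j=\langle y,e_j\rangle$ and $S_k=\sum_{j=k}^K\theta^{2j}$. For $1\le k\le K+1$, define

$$\ell_k(y)=C_0+pS_k-\sum_{j<k}\theta^jy_j-\sqrt\kappa\,\theta^ky_k,$$

where $S_{K+1}=0$ and the last term is omitted for $k=K+1$. For $0\le k\le K+1$, put

$$h_k(y)=\max\{\tfrac12\|y\|^2,\ell_1(y),\dots,\ell_k(y)\},$$

$$\phi_k(w)=\tfrac12\|w\|^2+\min_y\Big\{h_k(y)+\tfrac{\kappa-1}2\|w-y\|^2\Big\}.$$

The second term is a Moreau envelope. Hence $\phi_k$ is 1-strongly convex and $\kappa$-smooth, and $\nabla\phi_k(w)=w+(\kappa-1)(w-y)$, where $y$ is the inner minimizer. Note that $\phi_0(w)=\frac12(2-1/\kappa)\|w\|^2$. Write $\phi=\phi_{K+1}$.

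**Lemma 1.** *There are $C_0$ and $B$ depending only on $\kappa$, and $p\in(0,1)$ and $\eta>0$ depending only on $\kappa$ and $K$, such that:*

1. *The minimizer of $\phi$ is $w^*=\sum_{j\le K}\theta^je_j$.*
2. *If $\|w\|\ge B$, then $\nabla\phi_k(w)=\nabla\phi_0(w)$ for all $k$.*
3. *If $1\le k\le K$ and $|w_j|\le\eta$ for $k\le j\le K$, then $\nabla\phi(w)=\nabla\phi_k(w)$.*

*Proof.* (1) Let $y^*=\frac\kappa{\kappa-1}w^*$ and $p_0=\frac{\kappa-\sqrt\kappa}{\kappa-1}<1$. When $p=p_0$ and $k\le K$,

$$\ell_k(y^*)-\ell_{K+1}(y^*)=\frac{\kappa^{3/2}}{\kappa-1}\big((1-\theta^2)S_k-\theta^{2k}\big)<0.$$

Fix $p\in(p_0,1)$ so that these differences stay negative. Since $\|w^*\|^2\le1/(1-\theta^2)$, we can choose $C_0=C_0(\kappa)$ with $\ell_{K+1}(y^*)\ge\frac12\|y^*\|^2$. Then

$$(\kappa-1)(w^*-y^*)=-w^*=\nabla\ell_{K+1}\in\partial h_{K+1}(y^*).$$

So $y^*$ is the inner minimizer at $w^*$, and $\nabla\phi(w^*)=0$.

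(2) We have $\ell_k(y)\le C(1+\|y\|)$. For large $\|w\|$, the inner minimizer $y=(1-1/\kappa)w$ of $\phi_0$ therefore satisfies $h_k(y)=h_0(y)$. Since $h_k\ge h_0$, it is also the inner minimizer of $\phi_k$.

(3) Let $y$ be the inner minimizer of $\phi_k$. For some convex weights $\alpha_0,\dots,\alpha_k$,

$$(\kappa-1)(w-y)=\alpha_0y+\sum_{j=1}^k\alpha_j\nabla\ell_j.$$

Thus $y_k\le\eta+\sqrt\kappa\,\theta^k/(\kappa-1)$, and $|y_j|\le\eta$ for $j>k$. For $l>k$,

$$\ell_l(y)-\ell_k(y)\le-p\theta^{2k}+(\sqrt\kappa-1)\theta^ky_k+C\eta\le-(p-p_0)\theta^{2k}+C'\eta.$$

This is negative for small $\eta$. Then $h_{K+1}(y)=h_k(y)$, so $y$ is also the inner minimizer of $\phi$. ∎

### Lower bound

Let $m=\lceil8\ln(2T)\rceil$ and $n=\lceil2m/\rho\rceil$. By the Gilbert–Varshamov bound, there are at least $e^{m/8}\ge2T$ binary words of length $m$ at pairwise distance at least $m/4$. Pair up the first $2m$ clients. Each word removes one client from each pair, and so defines an admissible set $R$.

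Let $v_1,\dots,v_n$ be orthogonal vectors of norm $1/2$, with average $v_R$ over $R$. The points $v_R$ have equal norms and are at pairwise distance at least

$$2\Delta:=\frac{\sqrt{m/2}}{2n}\ge\frac c{\sqrt{\ln T}}.$$

Hence the open balls of radius $\Delta$ around them are disjoint and avoid the origin.

Choose the word uniformly, and independently choose a uniformly random orthonormal frame $e_1,\dots,e_K$ in $\mathbb R^d$. With $s=\Delta/B$, set

$$\mathcal L_i(w)=\phi_0(w-v_i)+s^2(\phi-\phi_0)\Big(\frac{w-v_R}s\Big).$$

Each $\mathcal L_i$ differs from $s^2\phi((w-v_R)/s)$ by an affine function, and these affine functions average to a constant over $R$. So $w_R=v_R+sw^*$. By Lemma 1(2), $\nabla\mathcal L_i(w)=\nabla\phi_0(w-v_i)$ outside the ball around $v_R$. In particular $\|\nabla\mathcal L_i(0)\|\le1$, and Assumption 1 holds.

Consider an *ideal run*, in which $\phi$ is replaced by $\phi_0$ during training and by $\phi_k$ in recovery round $k$. We use three events in this run.

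- The training broadcasts are independent of $R$. With probability at least $1/2$, they all miss the ball around $v_R$.
- The output involves the frame only through $e_1,\dots,e_{K-1}$. Given these vectors, $R$, and the server's coins, symmetry gives $\langle\hat w-v_R,e_K\rangle\le0$ with probability at least $1/2$.
- The $k$th recovery broadcast $w$ involves the frame only through $e_1,\dots,e_{k-1}$. If it lies in the ball, then $(w-v_R)/s$ has norm at most $B$. Its inner products with $e_k,\dots,e_K$ are then at most $\eta$ in absolute value, with probability tending to 1 as $d\to\infty$, uniformly over servers.

For large $d$, all these events occur together with probability at least $1/5$. By Lemma 1(2) and (3), the real run then equals the ideal run. Its error is at least $s\theta^K\ge c\,\theta^r/\sqrt{\ln T}$. ∎

## Appendix B: Upper Bounds in Theorem 2

Because of the consistency check, the replies used by the server agree with some $n$ losses satisfying Assumption 2. These can be taken to include the true benign losses. The server is deterministic, so it behaves exactly as it would on that instance. We may therefore assume that all clients reply truthfully.

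**Lemma 2.** *Probe$(z,k)$ uses at most $Ck$ rounds. Afterwards, for every admissible $R$, some $v\in V+\mathrm iV$ satisfies*

$$\|(zI-A_R)v-b_R\|\le C/\sqrt k.$$

*The constant depends only on $\beta$ and $\rho$.*

*Proof.* The number of rounds is at most $2J\sum_jk_j\le2Jk/(1-\chi)$.

**Contraction:** Since $|P_J(z)|\ge\sinh(J\beta)$, we have $\|E_0\|\le\delta$. For $a\in[-1,1]$, direct expansion gives

$$|z-a|^2=(\cos\varphi-a\cosh\beta)^2+(1-a^2)\sinh^2\beta.$$

Hence $\sqrt{1-a^2}\,|p(a)|\le(1+\delta)/\sinh\beta$. From $A_i^2\preceq I$ we get the variance bound of Bhatia and Davis [16],

$$\frac1n\sum_i(A_i-\bar A)^2\preceq I-\bar A^2.$$

Together these give $\sum_{i\ge1}\|E_iy\|^2\le(\chi-\delta)^2\|y\|^2$ for all complex $y$. Therefore

$$\|Y_{j+1}\|_F^2\le\big(\chi\delta+\chi(\chi-\delta)\big)\|Z_j\|_F^2\le\chi^2\|Y_j\|_F^2,$$

and so $\|Y_j\|_F\le\chi^j/\sqrt{1-\rho}$.

**Containment:** Put $u_i=\frac{\sqrt n}\sigma\big(\frac{\mathbf 1[i\in R]}{|R|}-\frac1n\big)$. Then $\|u\|^2=(n/|R|-1)/\sigma^2\le1$, and

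$$I-(zI-A_R)Q=E_0+\sum_{i\ge1}u_iE_i.$$

This matrix maps $\mathcal B(Z_j)$ into $\mathcal B(Y_{j+1})$, where complex coefficients are allowed. Indeed, the image of $Z_jx$ is $Y_{j+1}x'$ with

$$x'=\Big(\sqrt{\delta/\chi}\;x,\ \sqrt{1-\delta/\chi}\;u\otimes x\Big),\qquad\|x'\|\le\|x\|.$$

**Residual:** Start from $y_0=b_R\in\mathcal B(Y_0)$. Given $y_j\in\mathcal B(Y_j)$, let $y_j'\in\mathcal B(Z_j)$ be its projection onto the retained singular vectors. Set

$$y_{j+1}=y_j'-(zI-A_R)Qy_j'\in\mathcal B(Y_{j+1}).$$

At the first $j$ with $k_j=0$, set $y_j'=0$ and stop. The largest discarded singular value of $Y_j$ is at most $\|Y_j\|_F/\sqrt{k_j+1}$, so

$$\|y_j-y_j'\|\le\frac{\chi^{j/2}}{\sqrt{(1-\rho)k}}.$$

By Step II, $v=\sum_jQy_j'$ lies in $V+\mathrm iV$. Telescoping gives $b_R-(zI-A_R)v=\sum_j(y_j-y_j')$. Summing the geometric series completes the proof. ∎

The residual minimizer in $V$ is within $\kappa\operatorname{dist}(w_R,V)$ of $w_R$. Chebyshev iteration multiplies its error by $P_r(A_R)/P_r(\xi)$, which has norm at most $2q^r$. It remains to bound $\operatorname{dist}(w_R,V)$, where $w_R=\frac2{\kappa-1}(\xi I-A_R)^{-1}b_R$. Complex approximations suffice, since we can take real parts. We may also assume that $T$ is large, since $\|w_R\|\le1$.

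**Case I: $\rho<\rho^*$.** Lemma 2 applies with $\beta=\gamma$ and $z=\xi$. It gives $\operatorname{dist}(w_R,V)\le C/\sqrt T$.

**Case II: $\rho\ge\rho^*$.** Here $\beta>\operatorname{arsinh}\sigma=\operatorname{artanh}\sqrt\rho\ge\gamma$. Let $\Lambda=\cosh(K\beta)$ and $F=P_K/(P_K+\Lambda)$. The $z_j$ are the $K$ distinct roots of $P_K+\Lambda$, so

$$F(a)=1+\sum_j\frac{\pi_j}{z_j-a},\qquad|\pi_j|=\frac{\Lambda}{|P_K'(z_j)|}\le\frac{\coth(K\beta)\cosh\beta}K.$$

Dividing $F(\xi)-F(a)$ by $\xi-a$ and rearranging, we obtain

$$\frac1{\xi-a}=\frac1{F(\xi)}\Big(\frac{F(a)}{\xi-a}+\sum_j\frac{\pi_j}{z_j-\xi}\cdot\frac1{z_j-a}\Big).\tag{2}$$

We have $1/F(\xi)\le2\Lambda/\cosh(K\gamma)$, and $|F|\le1/(\Lambda-1)$ on $[-1,1]$. Since $|z_j-1|+|z_j+1|=2\cosh\beta$, each $z_j$ is at distance at least $\cosh\beta-\cosh\gamma$ from $[-1,\xi]$.

Apply (2) with $a=A_R$ to the vector $b_R$. Drop the first term, and approximate each $(z_jI-A_R)^{-1}b_R$ by Lemma 2 with $k=\lceil e^{2K\beta}\rceil$. This gives

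$$\operatorname{dist}(w_R,V)\le Ce^{-K\gamma}\big(1+e^{K\beta}/\sqrt k\big)\le2Ce^{-K\gamma}.$$

The number of rounds is at most $CKe^{2K\beta}$. So the distance is $O(T^{-\alpha})$ for every $\alpha<\gamma/(2\beta)$. Finally, choose $\beta$ close enough to $\operatorname{artanh}\sqrt\rho$. ∎

## Appendix C: Lower Bounds in Theorem 2

For a positive semidefinite matrix $\Sigma$, let $\tau_T(\Sigma)$ be the sum of all its eigenvalues except the $T$ largest.

### From subspaces to arbitrary servers

**Lemma 3.** *Let $1<\kappa'<\kappa$, $I\preceq C_i\preceq\kappa'I$, and $\|b_i\|\le1$. Let $R$ be a random admissible set, and put $\psi_R=C_R^{-1}b_R$ and $\Sigma=\mathbb E\,\psi_R\psi_R^\top$. Then*

$$\mathcal E_{\rm quad}(T,r)^2\ge c(\kappa,\kappa')\,q^{2r}\,\tau_T(\Sigma).$$

*Proof.* By padding the $C_i$ with identity blocks and the $b_i$ with zeros, we may take their dimension $D$ as large as we like.

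**The instance:** Put $K=r+1$, $a=(\kappa-1)/4$, and $\delta=(\kappa-\kappa')/(\kappa'+2)$. Let $M$ be the $K\times K$ tridiagonal matrix with diagonal $(\kappa+1)/2=2a\cosh\gamma$ and off-diagonal $-a$. Its spectrum lies in $(1,\kappa)$. Solving the three-term recurrences gives

$$(M^{-1})_{k1}=\frac{\sinh((K+1-k)\gamma)}{a\sinh((K+1)\gamma)},$$

$$\big((M-I)^{-1}\big)_{11}=\big((\kappa I-M)^{-1}\big)_{11}=\frac K{a(K+1)}.$$

For $x=(x_0,\dots,x_K)\in(\mathbb R^D)^{K+1}$, give client $i$ the linear term $-b_i^\top x_0$ and the Hessian

$$H_i=\begin{pmatrix}(1+\delta)C_i+a\delta(M^{-1})_{11}I&-\sqrt{a\delta}\;e_1^\top\otimes I\\-\sqrt{a\delta}\;e_1\otimes I&M\otimes I\end{pmatrix}.$$

The upper left block lies between $(1+\delta)I$ and $(\kappa-\delta)I$. Taking Schur complements in $H_i-I$ and $\kappa I-H_i$ subtracts at most $\delta I$. Hence $I\preceq H_i\preceq\kappa I$.

The minimizer for $R$ has $x_0=\psi_R/(1+\delta)$ and $x_K=\omega\psi_R$, where

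$$\omega=\frac{\sqrt{a\delta}}{1+\delta}(M^{-1})_{K1}\ge c\,q^r.$$

We present these losses to the server in the coordinates $w_0=x_0$ and $w_k=O_kx_k$. The $O_k$ are independent Haar orthogonal matrices, independent of $R$. All clients reply truthfully.

**Revealing the rotations:** We maintain a subspace $W\subseteq\mathbb R^D$, initially zero, on which every $O_k$ has been revealed. Given everything revealed, the matrices not yet revealed in full are independent and uniform subject to their values on $W$.

To *process* a block $w_k$ of a broadcast, we reveal $x_k=O_k^\top w_k$, add it to $W$, and reveal all rotations on the enlarged $W$. If $w_k\in O_kW$, then $W$ does not change. Otherwise the new direction is uniform in $W^\perp$. We may therefore generate it by projecting the next unused vector from a pool of $(T+r)K$ independent standard Gaussian vectors, drawn in advance.

In a training round, we add $x_0$ to $W$, reveal the rotations on it, and process blocks $1,\dots,K$. In recovery round $j$, we process blocks $j,\dots,K$ and then reveal $O_j$ in full. Each of these steps preserves the conditional law above.

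The revealed data determine the replies. Block $0$ of a reply depends only on $x_0$ and $x_1$. Block $k\ge1$ is $O_k$ applied to a fixed combination of $x_{k-1},x_k,x_{k+1}$, with $x_{K+1}=0$. These vectors are known, and either they lie in $W$ or $O_k$ is known in full.

**The error:** At the end, $O_K$ is still uniform on $W^\perp$. The last block of the target is $\omega O_K\psi_R$, so its conditional variance is $\omega^2\operatorname{dist}(\psi_R,W)^2$. Hence

$$\mathbb E\|\hat w-w_R\|^2\ge\omega^2\,\mathbb E\operatorname{dist}(\psi_R,W)^2.$$

We have $W\subseteq X+G$, where $X$ is spanned by the $T$ training blocks $x_0$ and $G$ by the Gaussian pool. The pair $(X,G)$ is independent of $R$. Moreover, $X+G$ is the orthogonal sum of $G$ and a space of dimension at most $T$. Writing $\Pi_G$ for the projection onto $G$, we get

$$\mathbb E\operatorname{dist}(\psi_R,W)^2\ge\tau_T(\Sigma)-\mathbb E\operatorname{tr}(\Sigma\Pi_G)\ge\tau_T(\Sigma)-\frac{(T+r)K}D\operatorname{tr}\Sigma.$$

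Taking $D$ large completes the proof. ∎

### Clients whose target encodes the remaining set

Fix integers $1\le t\le\min(s,m)$ with $N:=s+m\le n$ and $m\le\rho n$. We remove a uniformly random set of $m$ clients among the first $N$. Let $U\subseteq[N]$ be the $s$ that remain, and put $\lambda=(\kappa'-1)/(n-m)$.

Take positive numbers $u_k,y_k$ for $1\le k\le t$, with $u_{t+1}=0$, such that

$$\frac{u_k(1+y_k)}{s-k+1}+\frac{y_k(1+u_{k+1})}k\le\lambda\qquad(1\le k\le t).\tag{3}$$

Our space has an orthonormal basis $e_B$, indexed by the sets $B\subseteq[N]$ with $|B|\le t$. For $i\in B$ and $|B|=k$, define

$$g_{B,i}=\sqrt{\frac{y_k(1+u_{k+1})}k}\;e_B-\sqrt{\frac{u_k(1+y_k)}{s-k+1}}\;e_{B\setminus\{i\}}.$$

Set $b_i=e_\emptyset$ and

$$C_i=I+(n-m)\sum_{B\ni i}g_{B,i}\,g_{B,i}^\top,$$

where the sum is empty for $i>N$. For fixed $i$, the vectors $g_{B,i}$ have disjoint supports. So (3) gives $I\preceq C_i\preceq\kappa'I$.

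**Lemma 4.** *Let $\displaystyle\zeta=\frac1{1+u_1}\prod_{k=1}^t\frac{u_k}{1+u_k}\cdot\frac{y_k}{1+y_k}$. For this instance:*

1. *$\tau_T(\Sigma)\ge\zeta\,\big(1-T(s/N)^t\big)$.*
2. *If $3t\le N$ and $4T\le\binom Nt$, then $\tau_T(\Sigma)\ge\frac\zeta4\big(\frac{m-t}N\big)^t$.*

*Proof.* The matrix $C_R$ preserves the span of the $e_B$ with $B\subseteq U$, and it commutes with permutations of $U$. Hence $\psi_R=\sum_{k=0}^tz_kf_k$, where

$$f_k=\binom sk^{-1/2}\sum_{B\subseteq U,\ |B|=k}e_B.$$

Using $k\binom sk=(s-k+1)\binom s{k-1}$, we find that $z$ minimizes

$$-2z_0+\sum_{k=0}^tz_k^2+\sum_{k=1}^t\Big(\sqrt{y_k(1+u_{k+1})}\,z_k-\sqrt{u_k(1+y_k)}\,z_{k-1}\Big)^2.$$

Eliminate $z_t,\dots,z_1$ in this order. At step $k$, the terms containing $z_k$ are $(1+u_{k+1})z_k^2$ and the $k$th square. Their minimum is $u_kz_{k-1}^2$, and the minimizer satisfies

$$(1+u_{k+1})z_k^2=\frac{y_k}{1+y_k}\,u_kz_{k-1}^2.$$

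Finally $z_0=1/(1+u_1)$. Multiplying these relations gives $z_t^2=\zeta$.

The principal submatrix of $\Sigma$ on the sets of size $t$ is therefore $\zeta\Gamma$, where

$$\Gamma_{BB'}=\Pr[B\cup B'\subseteq U]\Big/\binom st.$$

By eigenvalue interlacing, $\tau_T(\Sigma)\ge\zeta\,\tau_T(\Gamma)$.

(1) The matrix $\Gamma$ has trace 1 and nonnegative entries. Its row sums equal $\Pr[B\subseteq U]\le(s/N)^t$, which bounds every eigenvalue.

(2) We compute one eigenvalue of $\Gamma$, as is classical for the Johnson scheme [17]. Consider the vectors $v$ with $\sum_{B\supseteq A}v_B=0$ for every $(t-1)$-set $A$. They form a space of dimension at least

$$\binom Nt-\binom N{t-1}\ge\frac12\binom Nt.$$

By summation, the same identities hold for all smaller sets $A$.

Let $\pi(j)$ be the probability that $U$ contains a fixed set of size $2t-j$. Expand $\pi(x)=\sum_{j\le t}c_j\binom xj$ on $\{0,\dots,t\}$. The sum $\sum_{B'}\binom{|B\cap B'|}jv_{B'}$ is zero for $j<t$ and equals $v_B$ for $j=t$. Hence $\Gamma v=c_t\binom st^{-1}v$.

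By inclusion–exclusion, $c_t=\sum_j(-1)^{t-j}\binom tj\pi(j)$ is the probability that $U$ contains one fixed $t$-set and avoids another, disjoint one. In falling factorials, $c_t=(s)_t(m)_t/(N)_{2t}$. So the eigenvalue is

$$\binom Nt^{-1}\frac{(m)_t}{(N-t)_t}\ge\binom Nt^{-1}\Big(\frac{m-t}N\Big)^t.$$

At least $\frac14\binom Nt$ copies of it remain after any $T$ eigenvalues are deleted. ∎

### Parts (a) and (b)

Take $N=n$, $m=\lfloor\rho n\rfloor$, and $s=n-m$. Let $u=\frac{\kappa-1}{\kappa+1}$, and fix $0<y<\frac{\kappa-1}2$. Then $(1+u)(1+y)<\kappa$, and we fix $\kappa'$ strictly between these two numbers.

Set $u_k=u$ and $y_k=yk/s$. Multiplied by $s$, the left side of (3) is at most

$$\frac{u(1+yt/s)}{1-t/s}+y(1+u).$$

As $t/n\to0$, this tends to $(1+u)(1+y)-1<\kappa'-1=\lambda s$. So (3) holds whenever $t/n$ is below a constant.

We have $\zeta\ge\frac12t!\big(\frac{\kappa-1}{2\kappa}\cdot\frac y{s+yt}\big)^t$ and $t!\binom nt\ge(n-t)^t$. When $4T\le\binom nt$, Lemma 4(2) therefore gives

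$$\tau_T(\Sigma)\ge\frac{\Xi^t}{8\binom nt},\qquad\Xi=\frac{\kappa-1}{2\kappa}\cdot\frac{y(m-t)(n-t)}{(s+yt)\,n}.\tag{4}$$

As $t/n\to0$,

$$\Xi\to\frac{(\kappa-1)y}{2\kappa}\cdot\frac\rho{1-\rho}.$$

**Part (a):** Fix any $t$. Take the least $n$, above a suitable constant, with $\binom nt\ge4T$. Then $\binom nt\le CT$, so (4) gives $\tau_T(\Sigma)\ge c/T$. Apply Lemma 3.

**Part (b):** The condition $\rho>\rho^*$ is equivalent to

$$\frac{(\kappa-1)^2}{4\kappa}\cdot\frac\rho{1-\rho}>1.$$

We can therefore fix $y$ near $(\kappa-1)/2$ and a large integer $\ell$ such that, for all $t$ and $n=\ell t$, condition (3) holds and $\Xi\ge\Xi_0>1$.

Take the least $t\ge1$ with $\binom{\ell t}t\ge4T$. Consecutive terms of this sequence have ratio at most $e\ell$. Hence $\binom{\ell t}t\le4e\ell T$ and $t\ge\ln T/\ln(e\ell)$. By (4),

$$\tau_T(\Sigma)\ge c\,T^{-1+\ln\Xi_0/\ln(e\ell)}.$$

Lemma 3 now gives an exponent $\alpha<1/2$. ∎

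### Part (c)

If $\rho(\kappa-1)<4$, the claim follows from part (a). Otherwise take

$$t=\lceil\log_2T\rceil+1,\quad s=m=3t,\quad n=\lceil3t/\rho\rceil,\quad\kappa'-1=\tfrac34(\kappa-1).$$

Then $N=6t\le n$ and $\lambda t\ge\rho(\kappa-1)/4\ge1$. With $x_k=\sqrt{\lambda k}$, set

$$u_k=\frac{x_k}2,\qquad y_k=\frac{x_k^2}{2+\sqrt2\,x_k}.$$

Since $u_{k+1}\le x_k/\sqrt2$, the second term of (3) is at most $\lambda/2$. Also,

$$u_k(1+y_k)\le\frac{x_k}2+\frac{x_k^2}{2\sqrt2}\le\lambda t,$$

and $s-k+1>2t$. So the first term is at most $\lambda/2$ as well, and (3) holds.

Both $1+1/u_k$ and $1+1/y_k=1+\sqrt2/x_k+2/x_k^2$ are at most $e^{2/x_k}$. Moreover, $u_1\le\sqrt\kappa$. Hence

$$\zeta\ge c\exp\Big(-\sum_{k=1}^t\frac4{\sqrt{\lambda k}}\Big)\ge c\exp\Big(-\frac{8t}{\sqrt{\lambda t}}\Big)\ge c\exp\Big(-\frac{16t}{\sqrt{\rho(\kappa-1)}}\Big).$$

Lemma 4(1) gives $\tau_T(\Sigma)\ge\zeta/2$. Apply Lemma 3, take square roots, and use $8/\ln2<12$. ∎

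### Proof of Proposition 1

Use the construction of Lemma 3 with $n=\lceil1/\rho\rceil+1$ and $C_i=I$. Let $b_1=-b_2$ be a unit vector, let all other $b_i$ be zero, and remove client 2.

At the origin, the multiset of replies is symmetric under negation. All three aggregation rules therefore return zero, and the model never moves. Thus $X=\{0\}$ in the proof of Lemma 3. That proof then holds with $\tau_T(\Sigma)$ replaced by $\operatorname{tr}\Sigma=(n-1)^{-2}$, which gives error at least $c\,q^r$ for every $T$. ∎
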